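\documentclass[fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\def\la{\lambda}
\def\Li{\operatorname{Li}}
\def\ltop#1{\overline{l_{#1}}}
\def\lbot#1{\underline{l_{#1}}}

\title{Output stream of a leaky integrate-and-fire neuron with threshold two.
A short derivation of the interspike interval density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent
A short proof is given of Vidybida's exact formula for the interspike interval
density of a leaky integrate-and-fire neuron with Poisson input, when the
impulse height $h$ and the threshold $V_0$ satisfy $h<V_0<2h$. The number of
terms and all limits of integration are read from one chain of inequalities.
The density is also shown to exist and to be Lipschitz continuous for every
$V_0>h$.

\section{Introduction}

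The leaky integrate-and-fire neuron \cite{Stein} adds up exponentially decaying
input impulses and fires when their sum exceeds a threshold. Its output is
usually studied in the diffusion approximation, reviewed in \cite{SG}, which
does not cover neurons that a few impulses can trigger.

For Poisson input and threshold two (one impulse cannot trigger the resting
neuron, but two close ones can), the exact distribution of the intervals between
spikes was found by Vidybida \cite{V15}; see also \cite{V17}. He proved that it
has a continuous density, equal at each point to a finite sum of iterated
integrals with explicit limits. Vidybida and Shchur \cite{VS} started from this
formula and simplified its integrals by a change of variables. Kravchuk
\cite{Kr} proposed a method for arbitrary thresholds, which combines multiple
integrals with a system of differential equations.

Here the theorem of \cite{V15} is proved in full from two observations. First, a
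resting neuron stays at rest until it receives an impulse. This gives
continuity, with a Lipschitz bound (Theorem~\ref{th1}). Second, after each
impulse there is a deadline before which the next one must arrive in order to
cause a spike. For threshold two, no spike occurs exactly when consecutive
deadlines are at least a fixed distance apart. This gives the formula
(Theorem~\ref{th2}). Only elementary properties of the Poisson process and
Fubini's theorem are used. Section~\ref{disc} says what is taken from earlier
work and which steps are no longer needed.

\section{Statement of the problem}

\subsection{The neuron}

Fix $\tau>0$ and $0<h<V_0$. The excitation $V$ starts from the resting value
$V(0)=0$. During a time $s$ without input it is multiplied by $e^{-s/\tau}$, and
each input impulse adds $h$ to it. If an impulse makes $V>V_0$, the neuron emits
a spike and $V$ returns to $0$. The threshold-two condition
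\begin{equation}\label{cond}
0<h<V_0<2h
\end{equation}
is assumed only from Section~\ref{terms} on.

\subsection{The input stream}

The impulses arrive at the points $l_1<l_2<\dots$ of a Poisson process of
intensity $\la>0$ on $]0;\infty[$. Thus $(l_1,\dots,l_{k+1})$ has the density
\begin{equation}\label{pois}
\la^{k+1}e^{-\la l_{k+1}},\qquad 0<l_1<\dots<l_{k+1}.
\end{equation}

\subsection{The output stream}

Both the neuron and the input start afresh at each spike. The interspike
intervals (ISIs) are therefore independent copies of the time $L$ of the first
spike. This time is almost surely finite: more than $eV_0/h$ impulses in one of
the windows $]n\tau;(n+1)\tau]$ force a spike, and with probability one some
window contains that many. We look for the density $P(t)$ of $L$.

\section{Existence and continuity of $P(t)$}

\begin{definition}[\cite{V15}]
A sequence $0<l_1<\dots<l_k$ is silent if impulses at these moments cause no
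spike in a neuron that starts from rest.
\end{definition}

Let $S_k\subset\mathbb R^k$ be the set of silent sequences. Those after which an
impulse at the moment $t$ would cause a spike form the set
\[
M_k(t)=\Bigl\{l\in S_k:\ l_k<t,\ \ h\sum_{j=1}^k e^{-(t-l_j)/\tau}>V_0-h\Bigr\}.
\]
It is defined by finitely many inequalities between continuous functions of
$(l,t)$, so all the sets and functions below are measurable. We write $|\cdot|$
for Lebesgue measure.

Let $\widetilde P_k(t)$ be the probability that exactly $k$ impulses arrive
before $t$ and that their moments lie in $M_k(t)$. These events are disjoint for
different $k$. Integration of \eqref{pois} over $M_k(t)\times[t;\infty[$ gives
\begin{equation}\label{vol}
\widetilde P_k(t)=\la^k e^{-\la t}\,|M_k(t)|.
\end{equation}

\begin{theorem}\label{th1}
For any $0<h<V_0$ the ISI has the density
\begin{equation}\label{sum}
P(t)=\la\sum_{k\ge1}\widetilde P_k(t).
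\end{equation}
On $[0;\infty[$ each $\widetilde P_k$ is Lipschitz continuous with constant
$\la$, and $P$ is Lipschitz continuous with constant $\la^2$.
\end{theorem}

\begin{proof}
The first impulse causes no spike. For $k\ge1$ we have $L=l_{k+1}$ if and only
if $(l_1,\dots,l_k)\in M_k(l_{k+1})$. By \eqref{pois} and \eqref{vol},
\[
\Pr(L=l_{k+1}\le t)=\int_0^t\la^{k+1}e^{-\la s}|M_k(s)|\,ds
=\int_0^t\la\widetilde P_k(s)\,ds .
\]
Summation over $k$ gives \eqref{sum}.

Let $Q$ be either of the probabilities $\widetilde P_k$ and
$\sum_k\widetilde P_k$. With probability $e^{-\la\delta}$ no impulse arrives in
$]0;\delta]$. In that case the neuron is at rest at time $\delta$, and its later
input is again a Poisson process. Hence
\[
Q(t+\delta)=e^{-\la\delta}Q(t)+(1-e^{-\la\delta})\,q,
\]
where $q\in[0;1]$ is the conditional probability in the opposite case. Therefore
$|Q(t+\delta)-Q(t)|=(1-e^{-\la\delta})\,|q-Q(t)|\le\la\delta$.
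\end{proof}

\section{The terms of the sum \eqref{sum}}\label{terms}

Assume \eqref{cond}. In the notation of \cite{V15}, put
\[
T_2=\tau\ln\frac{h}{V_0-h},\qquad T_3=\tau\ln\frac{V_0}{V_0-h},
\]
and $\Theta_2=0$, $\Theta_m=T_2+(m-3)T_3$ for $m\ge3$. Note that
\begin{equation}\label{TT}
T_2>0,\qquad e^{T_3/\tau}=1+e^{T_2/\tau}.
\end{equation}
Let $v_0=1$. For $k\ge1$ let $v_k(t)=0$ if $t\le\Theta_{k+2}$, and otherwise
\begin{equation}\label{vk}
v_k(t)=\int_{\lbot1}^{\ltop1}dl_1\int_{\lbot2}^{\ltop2}dl_2\dots
\int_{\lbot k}^{\ltop k}dl_k ,
\end{equation}
where
\begin{align}
&\lbot1=0,\qquad \lbot i=T_2+\tau\ln\sum_{j<i}e^{l_j/\tau}
&&(2\le i\le k),\label{low}\\
&\ltop i=\tau\ln\Bigl(e^{(t-\Theta_{k+3-i})/\tau}-\sum_{j<i}e^{l_j/\tau}\Bigr)
&&(1\le i\le k).\label{up}
\end{align}
The proof below also shows that these limits are well defined and that
$\lbot i\le\ltop i$.

\begin{theorem}\label{th2}
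Under condition \eqref{cond}, for all $k\ge1$ and $t>0$,
\begin{equation}\label{term}
\widetilde P_k(t)=\la^k e^{-\la t}\Bigl(\int_0^t v_{k-1}(s)\,ds-v_k(t)\Bigr).
\end{equation}
Consequently, for $m\ge2$ and $t\in\,]\Theta_m;\Theta_{m+1}]$,
\begin{equation}\label{main}
P(t)=\la e^{-\la t}\sum_{k=1}^{m-1}\la^k
\Bigl(\int_0^t v_{k-1}(s)\,ds-v_k(t)\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Define the deadlines
\[
r_i=T_2+\tau\ln\sum_{j\le i}e^{l_j/\tau},\quad\text{so that}\quad
h\sum_{j\le i}e^{-(t-l_j)/\tau}=(V_0-h)\,e^{(r_i-t)/\tau}.
\]
After a silent sequence $l_1,\dots,l_i$, the next impulse thus causes a spike if
and only if it arrives before $r_i$. Since $r_i\ge l_i+T_2>l_i$, the inequality
$l_{i+1}\ge r_i$ already implies $l_{i+1}>l_i$. Hence
\[
S_k=\{l_1>0,\ l_2\ge r_1,\ \dots,\ l_k\ge r_{k-1}\},\qquad
M_k(t)=S_k\cap\{l_k<t<r_k\}.
\]
Put $D_k(t)=S_k\cap\{r_k\le t\}$. The bounded set $S_k\cap\{l_k<t\}$ is the
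disjoint union of $M_k(t)$ and $D_k(t)$, and its section at $l_k=s<t$ is
$D_{k-1}(s)$. With the convention $|D_0(s)|=1$, we get
\begin{equation}\label{diff}
|M_k(t)|=\int_0^t|D_{k-1}(s)|\,ds-|D_k(t)|.
\end{equation}

It remains to show that $|D_k(t)|=v_k(t)$. By the definition of $r_i$,
\begin{equation}\label{key}
e^{(r_i-r_{i-1})/\tau}=1+e^{(T_2+l_i-r_{i-1})/\tau},\qquad i\ge2 .
\end{equation}
So for fixed $l_1,\dots,l_{i-1}$ the deadline $r_i$ is a continuous, strictly
increasing, unbounded function of $l_i$. By \eqref{TT} it equals $r_{i-1}+T_3$
at $l_i=r_{i-1}$. Put $y_i=r_i-\Theta_{i+2}$. Then $y_1=l_1$, and
$l_i\ge r_{i-1}$ is equivalent to $y_i\ge y_{i-1}$. The set $D_k(t)$ is
therefore described by the chain
\begin{equation}\label{chain}
0<y_1\le y_2\le\dots\le y_k\le t-\Theta_{k+2}.
\end{equation}
If $t\le\Theta_{k+2}$, the chain has no solution. Otherwise its solutions are
obtained by letting $y_i$, for $i=1,\dots,k$ in turn, run from $y_{i-1}$ (from
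$0$ if $i=1$) to $t-\Theta_{k+2}$. The lower end corresponds to $l_i=\lbot i$.
At the upper end $r_i-T_2=t-\Theta_{k+3-i}$, that is, $l_i=\ltop i$. By Fubini's
theorem $|D_k(t)|=v_k(t)$, and \eqref{vol}, \eqref{diff} give \eqref{term}.

Finally, \eqref{term} vanishes for $t\le\Theta_{k+1}$, so \eqref{sum} reduces to
\eqref{main}.
\end{proof}

The functions denoted in \cite{V15} by $P^0_{k+1}$ and $P^-_{k+1}$ are the two
parts of \eqref{term}:
\[
P^0_{k+1}(t)=\la^ke^{-\la t}\int_0^t v_{k-1}(s)\,ds,\qquad
P^-_{k+1}(t)=\la^ke^{-\la t}v_k(t).
\]
With this notation, Theorem~\ref{th2} gives formulas (18), (20)--(24) and (26)
of the arXiv version of \cite{V15}. Theorem~\ref{th1} contains Theorems 1 and 2
of that paper.

\subsection{Evaluation of the first terms in \eqref{main}}

Write $u_+=\max(u,0)$. Clearly $v_1(t)=(t-T_2)_+$. For $k\ge2$ replace
$l_k,\dots,l_2$ in turn by $x_i=r_i-r_{i-1}$. By \eqref{key},
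$dl_i=dx_i/(1-e^{-x_i/\tau})$, and $D_k(t)$ becomes the set where all
$x_i\ge T_3$ and $0<l_1\le t-T_2-x_2-\dots-x_k$. Integration over $l_1$ gives
\begin{equation}\label{conv}
v_k(t)=\int_{[T_3;\infty[^{\,k-1}}(t-T_2-x_2-\dots-x_k)_+
\prod_{i=2}^k\frac{dx_i}{1-e^{-x_i/\tau}} .
\end{equation}

Take $k=2$ and $t\ge\Theta_4$, and put $z=t-\Theta_4$, $\beta=e^{-T_3/\tau}$,
$\xi=e^{(T_2-t)/\tau}$. Expand $1/(1-e^{-x/\tau})=\sum_{n\ge0}e^{-nx/\tau}$ in
\eqref{conv}; all terms are nonnegative. The term $n=0$ contributes $z^2/2$, and
each term $n\ge1$ contributes $\tau z\beta^n/n+\tau^2(\xi^n-\beta^n)/n^2$. Since
$-\tau\ln(1-\beta)=T_3-T_2$, we obtain
\begin{align*}
v_2(t)&=\frac{z^2}{2}+(T_3-T_2)z+\tau^2\bigl(\Li_2(\xi)-\Li_2(\beta)\bigr),\\
\int_0^t v_2(s)\,ds&=\frac{z^3}{6}+(T_3-T_2)\frac{z^2}{2}-\tau^2z\Li_2(\beta)
+\tau^3\bigl(\Li_3(\beta)-\Li_3(\xi)\bigr),
\end{align*}
where $\Li_p(x)=\sum_{n\ge1}x^n/n^p$. For $0<t\le\Theta_5$, formula \eqref{main}
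now reads
\begin{equation}\label{first}
P(t)=\la^2e^{-\la t}\Bigl(\min(t,T_2)+\frac{\la}{2}(t-T_2)_+^2
-\la v_2(t)+\la^2\int_0^t v_2(s)\,ds\Bigr),
\end{equation}
where the last two terms vanish for $t\le\Theta_4$. This agrees with formulas
(27)--(31) of \cite{V15}. It also gives $P'(0+)=\la^2$, so the Lipschitz
constant for $P$ in Theorem~\ref{th1} cannot be lowered in general.

\section{Discussion}\label{disc}

In \cite{V15} a local minimum of $P$ was observed on a plot. Formula
\eqref{first} gives a sufficient condition for it. For $u=t-T_2\in\,]0;T_3[$,
\[
P'(t)=\la^3e^{-\la t}\bigl(u-T_2-\la u^2/2\bigr).
\]
The bracket is negative at $u=0$. If $\la<2(T_3-T_2)/T_3^2$, it is positive at
$u=T_3$, and $P$ has a strict local minimum in $]\Theta_3;\Theta_4[$. As $P$ is
Lipschitz and integrable, it tends to $0$ at infinity; also $P(0)=0$. So $P$ has
at least one local maximum on each side of this minimum. For the values
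$\tau=20$~ms, $V_0=20$~mV, $h=11.2$~mV of \cite{V15}, the bound on $\la$ is
about $86$~s$^{-1}$. It covers the intensity $62.5$~s$^{-1}$ used there.

Several ingredients of the proof are due to earlier authors. Silent sequences,
the decomposition \eqref{sum} and the idea of writing each term as a difference
come from \cite{V15}, where $r_i$ occurs as a lower limit of integration. The
closest antecedent of the chain \eqref{chain} is \cite[Sec.~3]{VS}. The ordered
variables used there are $\exp\bigl((y_i-t+\Theta_{k+2})/\tau\bigr)$ in our
notation, and formula (12) of that paper is equivalent to \eqref{conv}. In
\cite{VS}, however, the ordering is deduced from the limits \eqref{low},
\eqref{up}, which are quoted from \cite{V15,V17}. Here it follows from the
firing rule through \eqref{key}, and the limits are its consequence. If no
further impulse intervenes, $r_i$ is the moment when $V$ decays through the
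level $V_0-h$. Such downward crossings are used in \cite{Kr}, and they serve as
renewal times for shot noise in, for example, \cite{PT}. Conditioning on an
initial interval without arrivals is a standard device for Poisson processes.

Three steps of the proof in \cite{V15} have become unnecessary. Continuity was
obtained there by estimating two set differences for each term and then treating
the points $\Theta_m$ separately. Here one conditioning handles the whole sum.
The number of terms was found by determining the shortest silent sequence, and
the upper limits by a second extremal argument, which moves the remaining
impulses as late as possible. The method of \cite{Kr} also relies on extremal
arrangements of impulses. Here both are replaced by the chain \eqref{chain}.

The inequality $V_0<2h$ enters the proof of Theorem~\ref{th2} only through
$r_i>l_i$. For $V_0>2h$ this can fail, and the ordering of the impulses becomes
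a separate constraint. Theorem~\ref{th1} still holds in that case, but formula
\eqref{main} is not claimed.

\begin{thebibliography}{9}

\bibitem{Stein}
R.~B.~Stein. Some models of neuronal variability.
\emph{Biophysical Journal}, 7(1):37--68, 1967.

\bibitem{SG}
L.~Sacerdote and M.~T.~Giraudo. Stochastic integrate and fire models: a review
on mathematical methods and their applications. In \emph{Stochastic
Biomathematical Models}, Lecture Notes in Mathematics 2058, pages 99--148.
Springer, 2013.

\bibitem{V15}
O.~K.~Vidybida. Output stream of leaky integrate and fire neuron.
I.~Distribution of output interspike intervals (in Ukrainian).
arXiv:1501.04874, 2015. See also \emph{Dopov. Nac. Akad. Nauk Ukr.},
no.~12, 18--23, 2014.

\bibitem{V17}
A.~K.~Vidybida. Output stream of leaky integrate-and-fire neuron without
diffusion approximation. \emph{Journal of Statistical Physics}, 166:267, 2017.

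\bibitem{VS}
O.~K.~Vidybida and O.~V.~Shchur. Moment-generating function of output stream of
leaky integrate-and-fire neuron. \emph{Ukrainian Journal of Physics},
66(3):254, 2021. arXiv:2012.01501.

\bibitem{Kr}
K.~Kravchuk. Leaky integrate-and-fire neuron under Poisson stimulation. In
\emph{II International Young Scientists Forum on Applied Physics and
Engineering}, page 203. IEEE, 2016. arXiv:1607.06563.

\bibitem{PT}
S.~Pojer and S.~Thonhauser. Ruin probabilities in a Markovian shot-noise
environment. arXiv:2205.04896, 2022.

\end{thebibliography}

\end{document}
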